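\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{\mathbb{V}}
\newcommand{\MC}{{MC}}
\newcommand{\HC}{{\delta HCA}}

\title{The Limits of Variance Reduction\\ with $\delta$ Hindsight Credit Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With an exact value function and exact hindsight probabilities, $\delta$ Hindsight Credit Assignment ($\delta$HCA) estimates advantages with no more variance than Monte-Carlo. We determine how far this guarantee extends to the policy gradient of a whole episode. For $N$-step estimators, it extends if and only if $N\le 2$. Along the natural gradient of any deterministic task with a terminal reward, full-length $\delta$HCA adds to the variance of the episode exactly what it saves on the individual steps. For reward noise independent of behaviour, we find the exact worst-case variance ratio for every $N$. It equals $1,\frac43,\frac{25}{16}$ for $N=2,3,4$ and tends to $4$. Finally, we give a family of problems on which every unbiased advantage estimator that lowers the per-step variance raises the episode variance in some direction, and we determine the optimal trade-off between the two.
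\end{abstract}

\section{Policy Gradient Updates over an Episode}
Consider a finite Markov decision process with episodes $\tau=(S_0,A_0,R_1,\dots,S_T)$ and a policy $\pi$ that gives every available action positive probability. The start state is fixed, and the time is part of the state. We write $\tau_{i:j}=(S_i,A_i,R_{i+1},\dots,S_j)$ for a partial trajectory and $\mathcal A_\pi(a,s)=Q_\pi(a,s)-V_\pi(s)$ for the advantage. The TD errors are $\delta_k=R_{k+1}+\gamma\hat V(S_{k+1})-\hat V(S_k)$, with $\hat V(S_T)=0$, and terms with $k\ge T$ are omitted from all sums. The $N$-step Monte-Carlo (MC) estimator and the $\delta$HCA estimator of \citet{young} are
\begin{align*}
\hat{\mathcal A}^{\MC}_{t}(a)&=\frac{\mathds 1(A_t=a)}{\pi(a|S_t)}\sum_{k=0}^{N-1}\gamma^k\delta_{t+k},\\
\hat{\mathcal A}^{\HC}_{t}(a)&=\frac{\mathds 1(A_t=a)}{\pi(a|S_t)}\delta_t+\sum_{k=1}^{N-1}\gamma^k\frac{p_k(a|S_t,S_{t+k})}{\pi(a|S_t)}\delta_{t+k},
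\end{align*}
where $p_k(a|s,s')=\mathbb P(A_t=a|S_t=s,S_{t+k}=s')$. All our variance comparisons are made with $p_k$ exact and $\hat V=V_\pi$.

Fix a direction in parameter space and let $\partial$ be the derivative in that direction. An advantage estimator gives a \emph{per-step update} and an \emph{episode update},
\begin{equation*}
\Delta_t=\gamma^t\sum_a\hat{\mathcal A}_t(a)\,\partial\pi(a|S_t),\qquad G=\sum_{t<T}\Delta_t.
\end{equation*}
It is $G$ that estimates the policy gradient $\partial V_\pi(S_0)$. Define the score $\xi_t=\partial\log\pi(A_t|S_t)$ and, for $k>t$, the hindsight score $u_{t,k}=\E[\xi_t|S_t,S_k]$. Then
\begin{equation}\label{updates}
\Delta^{\MC}_t=\gamma^t\xi_t\delta_t+\sum_{t<k<t+N}\gamma^k\xi_t\delta_k,\qquad
\Delta^{\HC}_t=\gamma^t\xi_t\delta_t+\sum_{t<k<t+N}\gamma^ku_{t,k}\delta_k.
\end{equation}
Any function $\xi(a,s)$ with $\sum_a\pi(a|s)\xi(a,s)=0$ is the score at $\theta=0$ of the policy $\pi_\theta\propto\pi e^{\theta\xi}$. A statement about one direction is therefore also a statement about the entire gradient of a one-parameter policy. We denote the total per-step saving of $\delta$HCA by
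\begin{equation*}
D=\sum_{t<T}\left(\Var(\Delta_t^{\MC})-\Var(\Delta_t^{\HC})\right).
\end{equation*}

\section{Variance Guarantees for Hindsight Credit Assignment}
Hindsight Credit Assignment was introduced by \citet{hca}. \citet{young} replaced its rewards with TD errors and proved that $\hat{\mathcal A}^{\HC}_t(a)$ has no more variance than $\hat{\mathcal A}^{\MC}_t(a)$. He obtained the same comparison for $\Delta_t$ when there are two actions, and argued informally for more. \citet[Theorem 3]{cocoa} conditioned on an encoding of the rewarding state. They proved that coarser encodings which still predict the reward give smaller gradient covariance, never exceeding that of REINFORCE. Their theorem assumes that reward comes only at the last step and that the policy is optimized only at the first. They examine the general case by experiment.

Both guarantees concern a single decision, whereas the variance of $G$ includes covariances between decisions. Such terms are known to matter in other settings. \citet{liu} showed that they can make conditional importance sampling worse than ordinary importance sampling. \citet{pan} and \citet{zhao} point out that control variates which are optimal for each term of a gradient need not be optimal for the sum.

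As an example, let an agent take $n$ fair steps of $\pm1$ on the line and then receive an independent reward $R=\pm1$. One parameter controls its bias to the right, so $\xi_t=A_t$. By symmetry $u_{t,n}=(S_n-S_t)/(n-t)$, which gives $\E[u_{s,n}u_{t,n}]=1/(n-s)$ for $s\le t$. Take $\gamma=1$ and $N>n$, and put $H_n=\sum_{j\le n}1/j$. Hindsight lowers the sum of the per-step variances from $n$ to $H_n\approx\log n$. Yet
\begin{equation*}
\Var(G^{\MC})=n,\qquad \Var(G^{\HC})=H_n+2\sum_{s<n}\frac{n-s-1}{n-s}=2n-H_n.
\end{equation*}
The MC errors are large but uncorrelated. The hindsight errors are small, but they all point toward the same final state.

In this report we find the exact extent of this effect, first for $\delta$HCA and then for all unbiased advantage estimators. We borrow two classical ideas. A hindsight score is the drift that a martingale acquires when its filtration is enlarged, and the link between such drifts and Hardy's inequality goes back to \citet{jeulin}. The use of the Poisson--Jensen inequality in Section~\ref{sec:all} follows the ``waterbed'' arguments of control theory \citep{looze}.

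\section{The Per-Step Savings Can Become a Loss}
Our first theorem describes exactly what the per-step saving implies about the episode.

\begin{theorem}\label{triangle}
For any number of actions and any direction, the following hold.
\begin{enumerate}
\item[(i)] $\Var(\Delta_t^{\HC})\le\Var(\Delta_t^{\MC})$ for every $t$.
\item[(ii)] $G^{\MC}-G^{\HC}$ has mean zero and variance $D$. Hence $\Var(G^{\MC})^{1/2}$, $\Var(G^{\HC})^{1/2}$ and $D^{1/2}$ are the side lengths of a possibly degenerate triangle.
\item[(iii)] If $N\le2$, then $\Var(G^{\HC})=\Var(G^{\MC})-D$.
\end{enumerate}
For each $N\ge3$, every triangle occurs in some process with $T=3$ and at most two actions per state.
\end{theorem}

The proof rests on two orthogonality relations. The first is the one used by \citet{young}. Write $z_{t,k}=\xi_t-u_{t,k}$.

\begin{lemma}\label{orth}
For $t<k<T$,
\begin{equation*}
\text{(a)}\quad\E[\delta_k|\tau_{0:k}]=0,\qquad\qquad\text{(b)}\quad\E[z_{t,k}|\tau_{0:t},\tau_{k:T}]=0.
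\end{equation*}
\end{lemma}
\begin{proof}
Part (a) is the Bellman equation together with the Markov property. For (b), the probability of a trajectory is a product of three factors, which depend on $\tau_{0:t}$, $\tau_{t:k}$ and $\tau_{k:T}$ respectively. Given $S_t$ and $S_k$, the middle piece is therefore independent of the outer two. It contains $A_t$, so $\E[\xi_t|\tau_{0:t},\tau_{k:T}]=u_{t,k}$.
\end{proof}

In words, the part of the score that hindsight removes is uncorrelated with everything before the action and everything from time $k$ on. It can still be correlated with the decisions made in between.

\begin{figure}[!ht]
\centering
\begin{tikzpicture}[>=stealth,s/.style={circle,draw,minimum size=8mm}]
\node[s] (o) at (0,0) {$S_0$};
\node[s] (p) at (2.4,.8) {$+1$}; \node[s] (m) at (2.4,-.8) {$-1$};
\node[s] (pp) at (4.8,.8) {$+1$}; \node[s] (mm) at (4.8,-.8) {$-1$};
\node[fill,minimum size=4mm] (e) at (7.2,0) {};
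\foreach \x/\y in {o/p,o/m,p/pp,p/mm,m/pp,m/mm} \draw[->] (\x)--(\y);
\draw[->] (pp)--node[above]{$\pm\sqrt2$}(e); \draw[->] (mm)--node[below]{$0$}(e);
\end{tikzpicture}
\caption{A process realizing every triangle in Theorem~\ref{triangle}. The actions $A_0$ and $A_1$ are fair signs, $S_1=A_0$, $S_2=A_1$ and $\gamma=1$. The only reward $R$ is on the last transition. It is $\pm\sqrt2$ with equal probability if $S_2=1$, and zero otherwise. With scores $\xi_0=A_0$ and $\xi_1=-S_1A_1$, the two MC updates cancel on every episode. Hindsight removes the first of them, which raises the episode variance from $0$ to $1$.}
\label{example}
\end{figure}

\begin{proof}[\textbf{Proof} (Theorem~\ref{triangle})]
Let $Z_t=\Delta^{\MC}_t-\Delta^{\HC}_t=\sum_{t<k<t+N}\gamma^kz_{t,k}\delta_k$. It has mean zero by Lemma~\ref{orth}(a). We claim that
\begin{equation}\label{cross}
\E[Z_t\Delta_s^{\HC}]=0\quad(s\le t),\qquad \E[Z_t\Delta_s^{\MC}]=0\quad(s<t).
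\end{equation}
By Equation~\ref{updates}, each expectation is a combination of terms $\E[z_{t,k}\delta_k\,v\,\delta_j]$, where $v$ is $\xi_s$ or $u_{s,j}$. If $j\ne k$, all factors except the later TD error are functions of $\tau_{0:\max(j,k)}$, so the term vanishes by Lemma~\ref{orth}(a). If $j=k$, then $v$ is either $u_{s,k}$ with $s\le t$ or $\xi_s$ with $s<t$. In both cases $v\delta_k^2$ is a function of $(\tau_{0:t},\tau_{k:T})$, so the term vanishes by Lemma~\ref{orth}(b).

Taking $s=t$ in Equation~\ref{cross} gives $\Var(\Delta_t^{\MC})=\Var(\Delta_t^{\HC})+\E[Z_t^2]$, which proves (i). Taking $s<t$ gives $\E[Z_tZ_s]=0$. Thus $\E[(\sum_tZ_t)^2]=\sum_t\E[Z_t^2]=D$, which proves (ii).

For $N=1$ the estimators coincide. For $N=2$ we have $Z_t=\gamma^{t+1}z_{t,t+1}\delta_{t+1}$, and $\delta_{t+1}\Delta_s^{\HC}$ is a function of $\tau_{t+1:T}$ whenever $s>t$. Lemma~\ref{orth}(b) then extends the first half of Equation~\ref{cross} to all $s$. So $\sum_tZ_t$ is uncorrelated with $G^{\HC}$, which proves (iii).

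Finally, in Figure~\ref{example} take $\xi_0=dA_0$ and $\xi_1=(xS_1+y)A_1$ for real $d,x,y$. Here $V_\pi=0$, $u_{0,2}=0$ and $u_{1,2}=\xi_1$. For $N\ge3$ we get $G^{\MC}=R((d+x)A_0+y)$ and $G^{\HC}=R(xA_0+y)$. Hence
\begin{equation*}
\Var(G^{\MC})=(d+x)^2+y^2,\qquad\Var(G^{\HC})=x^2+y^2,\qquad D=d^2.
\end{equation*}
These are the squared sides of the triangle with vertices $(0,0)$, $(-d,0)$ and $(x,y)$.
\end{proof}

An increase in variance does not require a specially chosen score. In a broad class of problems it occurs along the natural gradient.

\begin{theorem}\label{reversal}
Let $N\ge T$, and suppose that $M_k=\sum_{t<k}\xi_t$ is a function of $S_k$ for every $k<T$. Then
\begin{equation*}
\Var(G^{\HC})=\Var(G^{\MC})+D.
\end{equation*}
The condition on $M_k$ holds whenever $\gamma=1$, transitions are deterministic, reward is given only on the last transition, and $\xi_t=\mathcal A_\pi(A_t,S_t)$.
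\end{theorem}
\begin{proof}
We have $G^{\MC}=\sum_j\gamma^j(M_j+\xi_j)\delta_j$. Consider $\E[z_{t,k}\delta_k(M_j+\xi_j)\delta_j]$. For $j<k$ it vanishes by Lemma~\ref{orth}(a). For $j\ge k$, all factors other than $z_{t,k}$ are functions of $\tau_{k:T}$, so it vanishes by Lemma~\ref{orth}(b). Thus $G^{\MC}$ is uncorrelated with $G^{\MC}-G^{\HC}$, and Theorem~\ref{triangle}(ii) gives the identity. In the special case, $\xi_t=V_\pi(S_{t+1})-V_\pi(S_t)$ for $t<T-1$, so $M_k=V_\pi(S_k)-V_\pi(S_0)$.
\end{proof}

The score $\xi_t=\mathcal A_\pi(A_t,S_t)$ is that of the natural gradient direction of a tabular softmax policy \citep{kakade}. By Theorem~\ref{triangle}(ii), $\delta$HCA is strictly worse than MC in this direction unless the two episode updates are almost surely equal. The same argument reverses the whole ordering of \citet{cocoa}.

\begin{corollary}
In the special case of Theorem~\ref{reversal}, suppose that the reward $R$ is a function of $S_{T-1}$. For a function $Y$ of $S_{T-1}$ that determines $R$, let $\Delta_t^Y=R\,\E[\xi_t|S_t,Y]$ and $G^Y=\sum_t\Delta_t^Y$. Then
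\begin{equation*}
\Var(G^Y)+\sum_t\Var(\Delta_t^Y)=\Var\Big(R\sum_t\xi_t\Big)+\sum_t\Var(R\xi_t).
\end{equation*}
In particular, $G^Y$ has at least the variance of the REINFORCE update $R\sum_t\xi_t$, and making $Y$ coarser can only increase its variance.
\end{corollary}
\begin{proof}
By the Markov property, $\Delta^Y_t=\E[R\xi_t|\tau_{0:t},Y]$. Each difference $R\xi_t-\Delta_t^Y$ is thus a function of $(\tau_{0:t+1},Y)$ with mean zero given $(\tau_{0:t},Y)$, and its variance is $\Var(R\xi_t)-\Var(\Delta_t^Y)$. These differences are uncorrelated with one another and with every function of $Y$, including $R\sum_t\xi_t=R(R-V_\pi(S_0))$. This gives the identity. The last statement follows because conditioning on less information cannot increase $\Var(\Delta_t^Y)$.
\end{proof}

\section{$\delta$ Hindsight Credit Assignment Can Nearly Quadruple the Effect of Reward Noise}
The infinite variance ratio in Figure~\ref{example} relies on noise whose size depends on the state. We now consider \emph{pure reward noise}, meaning that the rewards are independent of one another and of all states and actions. Every update caused by such a reward is an error, so this case isolates how much noise an estimator lets through.

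For $1\le r\le C$ define
\begin{equation}\label{phi}
\Phi_C(r)=r+\left(\sqrt{C-r}-\sqrt{C/r}\right)^2=1+\left(\sqrt C-\sqrt{C/r-1}\right)^2.
\end{equation}
Set $r_1=1$, and $r_{j+1}=\Phi_C(r_j)$ for as long as $r_j\le C$. Let $C_n$ be the least $C\ge1$ for which $r_1,\dots,r_n\le C$.

\begin{theorem}\label{four}
For every $N\ge2$, every process with pure reward noise and every direction,
\begin{equation*}
\Var(G^{\HC})\le C_{N-1}\Var(G^{\MC}),
\end{equation*}
and no smaller constant is valid. We have $C_1=1$, $C_2=\frac43$, $C_3=\frac{25}{16}$, $C_n<4$ for all $n$, and
\begin{equation*}
C_n=4-(1+o(1))\left(16\pi/n\right)^{2/3}.
\end{equation*}
\end{theorem}

The upper bound will follow by applying the next inequality once per time step.

\begin{lemma}\label{step}
Let $\Gamma$ be an orthogonal projection on a real inner product space, let $\langle y,e\rangle=0$, and let $1\le r\le C$. Then
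\begin{equation*}
\|\Gamma y\|^2+r\|(I-\Gamma)(y+e)\|^2\le\Phi_C(r)\|y\|^2+C\|e\|^2.
\end{equation*}
\end{lemma}
\begin{proof}
Put $\lambda=C-\sqrt{C(C-r)/r}$. Subtract the left side from the right and add $2\lambda\langle y,e\rangle=0$. Split each vector between the ranges of $\Gamma$ and $I-\Gamma$. By the two forms in Equation~\ref{phi}, the result is
\begin{equation*}
\left\|\Gamma\left((\sqrt C-\sqrt{C/r-1})\,y+\sqrt C\,e\right)\right\|^2+\left\|(I-\Gamma)\left((\sqrt{C-r}-\sqrt{C/r})\,y+\sqrt{C-r}\,e\right)\right\|^2,
\end{equation*}
which is nonnegative.
\end{proof}

The matching examples are random walks with unequal steps, which we call \emph{sum chains}. Fix positive integers $m_0,\dots,m_{n-1}$. At time $t<n$ the action $A_t$ is distributed as a sum of $m_t$ independent fair signs, whatever the state. The position is $S_{t+1}=S_t+A_t$, with $S_0=0$. At time $n$ there is a single action, which yields the only reward $R\in\{-1,1\}$. We take $\gamma=1$ and $N=T=n+1$.

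Put $c_t=\sqrt{m_t}$ and $X_t=A_t/c_t$, so that the $X_t$ are orthonormal. The policy has parameters $\theta_0,\dots,\theta_{n-1}$, where $\theta_t$ tilts the action at time $t$ by the factor $e^{\theta_ta/c_t}$. A direction $\varphi\in\mathbb R^n$ thus has scores $\xi_t=\varphi_tX_t$. Exchangeability of the signs gives
\begin{equation}\label{exchange}
\E[X_s|\tau_{0:t},S_n]=c_s\frac{S_n-S_t}{m_t+\dots+m_{n-1}}\qquad(t\le s<n).
\end{equation}
Write $U_t$ for this quantity when $s=t$. If $R$ is an independent fair sign, then $G^{\MC}=R\sum_t\varphi_tX_t$ and $G^{\HC}=R\sum_t\varphi_tU_t$.

\begin{proof}[\textbf{Proof} (Theorem~\ref{four})]
Let $n=N-1$. Norms and inner products of random variables are those of $L^2$.

\emph{The constants.} The set of $C$ for which $r_1,\dots,r_n\le C$ is closed. It contains $4$, since $\Phi_C$ is increasing and $\Phi_4(2)=2$, so that all $r_j\le2$ when $C=4$. If the $n$ inequalities are strict, they remain true for a slightly smaller $C$. As the $r_j$ are nondecreasing, it follows that $C_n<4$ and that $r_n=C$ when $C=C_n$. From now on let $C=C_n$. With $\kappa=C(4-C)/4>0$ we have
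\begin{equation}\label{increment}
\Phi_C(r)-r=\frac{\left((r-C/2)^2+\kappa\right)^2}{g(r)},\qquad g(r)=r^2\left(\sqrt{C-r}+\sqrt{C/r}\right)^2\in[1,256].
\end{equation}
Hence $r_1<\dots<r_n=C$. By the second form in Equation~\ref{phi}, $\Phi_C(r)=C$ is equivalent to $r\,\Phi_C(1)=C$. So $C_2$ solves $\Phi_C(1)=C$ and $C_3$ solves $\Phi_C(1)^2=C$. The solutions with $C>1$ are $4/3$ and $25/16$.

Each increment in Equation~\ref{increment} is at least $\kappa^2/256$, and the increments sum to at most $3$. Thus $\kappa\to0$ and $C\to4$ as $n\to\infty$. Fix a small $\epsilon>0$ and put $x=r-C/2$. At most $768\epsilon^{-4}$ steps of the recursion start with $|x|>\epsilon$. For large $n$, each remaining step has $g=32(1+O(\epsilon))$ and changes $x^2+\kappa$ by a factor $1+O(\epsilon)$. The integral of $(x^2+\kappa)^{-2}$ across such a step is therefore $(1+O(\epsilon))/32$. These steps cover $[-\epsilon/2,\epsilon/2]$, since $\Phi_C$ is increasing, and the integral over $\mathbb R$ is $\frac\pi2\kappa^{-3/2}$. Hence $n=(1+O(\epsilon))16\pi\kappa^{-3/2}+O(\epsilon^{-4})$. Since $4-C\sim\kappa$, the asymptotic formula follows.

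\emph{The upper bound.} Under pure reward noise $\delta_k=R_{k+1}-\E[R_{k+1}]$. Let $k_0=\max(0,k-n)$. Using independence and $\E[\xi_t|\tau_{0:t}]=0$, we get
\begin{align*}
\Var(G^{\MC})&=\sum_k\gamma^{2k}\Var(R_{k+1})\Big(\|\xi_k\|^2+\sum_{t=k_0}^{k-1}\|\xi_t\|^2\Big),\\
\Var(G^{\HC})&=\sum_k\gamma^{2k}\Var(R_{k+1})\Big(\|\xi_k\|^2+\Big\|\sum_{t=k_0}^{k-1}u_{t,k}\Big\|^2\Big).
\end{align*}
Fix $k\ge1$, let $t$ range over $k_0,\dots,k-1$, and put $f=\sum_tu_{t,k}$. It suffices to show that $\|f\|^2\le C\sum_t\|\xi_t\|^2$. Let $\Pi_t$ and $\Pi_t^+$ denote conditional expectation given $\tau_{0:t}$ and given $(\tau_{0:t},S_k)$. Define
\begin{equation*}
\Gamma_t=\Pi_{t+1}-\Pi_t,\qquad y_t=(\Pi_t^+-\Pi_t)f,\qquad e_t=(\Pi_{t+1}^+-\Pi_t^+)f.
\end{equation*}
Then $\Gamma_t$ is an orthogonal projection and $\langle y_t,e_t\rangle=0$. Also $\Gamma_t(y_t+e_t)=\Gamma_tf$, so $(I-\Gamma_t)(y_t+e_t)=y_{t+1}$. For $t\le k-2$, Lemma~\ref{step} gives
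\begin{equation*}
\|\Gamma_ty_t\|^2+r_{k-t-1}\|y_{t+1}\|^2\le r_{k-t}\|y_t\|^2+C\|e_t\|^2.
\end{equation*}
Add these inequalities to $\|\Gamma_{k-1}y_{k-1}\|^2\le r_1\|y_{k-1}\|^2$. Since $r_{k-k_0}\le C$ and $\|y_{k_0}\|\le\|\Pi^+_{k_0}f\|$, we obtain
\begin{equation*}
\sum_t\|\Gamma_ty_t\|^2\le C\Big(\|\Pi_{k_0}^+f\|^2+\sum_t\|e_t\|^2\Big)\le C\|f\|^2.
\end{equation*}
The required bound now follows from
\begin{equation*}
\|f\|^2\stackrel{(a)}{=}\sum_t\langle f,\Pi_t^+\xi_t\rangle\stackrel{(b)}{=}\sum_t\langle\Gamma_ty_t,\xi_t\rangle\le\sqrt C\,\|f\|\Big(\sum_t\|\xi_t\|^2\Big)^{1/2},
\end{equation*}
where (a) uses $u_{t,k}=\Pi_t^+\xi_t$ from Lemma~\ref{orth}, and (b) uses $\Gamma_t\xi_t=\xi_t$ and $\Gamma_t\Pi_t=0$.

\emph{Sharpness.} In a sum chain with a fair reward, let $\beta_t=m_t/\sum_{s\ge t}m_s$, and let $\eta_t$ be $S_n-S_t$ scaled to unit variance. Then $U_t=\sqrt{\beta_t}\,\eta_t$. For $t\le n-2$, the pair
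\begin{equation*}
\eta_t=\sqrt{\beta_t}\,X_t+\sqrt{1-\beta_t}\,\eta_{t+1},\qquad\zeta_t=\sqrt{\beta_t}\,\eta_{t+1}-\sqrt{1-\beta_t}\,X_t
\end{equation*}
is a rotation of $(X_t,\eta_{t+1})$. By backward induction, $\eta_0,\zeta_0,\dots,\zeta_{n-2}$ are orthonormal. We always have $\beta_{n-1}=1$, and any rational $\beta_0,\dots,\beta_{n-2}\in(0,1)$ come from integers $m_t$. The Gram matrix of the $U_t$ is continuous in the $\beta_t$, so to bound the supremum of the variance ratio from below we may use real values.

For real numbers $e_t$, let $f=\eta_0+\sum_{t\le n-2}e_t\zeta_t$. The numbers $y_t=\langle f,\eta_t\rangle$ satisfy $y_0=1$ and $y_{t+1}=\sqrt{1-\beta_t}\,y_t+\sqrt{\beta_t}\,e_t$. For each $t\le n-2$ put $r=r_{n-1-t}$ and choose
\begin{equation*}
\nu=\sqrt{rC(C-r)},\qquad\beta_t=\frac{C-\nu}{r},\qquad e_t=\frac{r\sqrt{\beta_t(1-\beta_t)}}{\nu}\,y_t.
\end{equation*}
Since $1\le r<C<4$, we have $C-r<\nu<C$, so $\beta_t\in(0,1)$. Substitution gives
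\begin{equation*}
\beta_ty_t^2+ry_{t+1}^2-Ce_t^2=\Big(\beta_t+\frac{rC(1-\beta_t)}{\nu}\Big)y_t^2=\Big(C+\frac Cr-\frac{2\nu}r\Big)y_t^2=r_{n-t}\,y_t^2.
\end{equation*}
Summing over $t$ and using $r_n=C$ yields $\sum_{t<n}\beta_ty_t^2=C\|f\|^2$. Take $\varphi_t=\langle f,U_t\rangle=\sqrt{\beta_t}\,y_t$, so that $|\varphi|^2=C\|f\|^2$. Then
\begin{equation*}
\Var(G^{\HC})\ge\frac{\langle f,\sum_t\varphi_tU_t\rangle^2}{\|f\|^2}=\frac{|\varphi|^4}{\|f\|^2}=C|\varphi|^2=C\Var(G^{\MC}).\qedhere
\end{equation*}
\end{proof}

Two actions already suffice to approach the limit $4$. When every $m_t=1$, $U_t$ is the average of $X_t,\dots,X_{n-1}$. The worst ratio over $\varphi$ is then the best constant in Hardy's inequality for $n$ terms, which tends to $4$.

\section{No Unbiased Advantage Estimator Avoids the Increase}\label{sec:all}
One might hope that a different estimator keeps part of the per-step saving without ever doing worse than MC on the episode. We show that this is impossible, even with complete knowledge of the dynamics.

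Fix $q\in(0,1)$ with $q^2$ rational, and take a sum chain with $c_t=c_0q^t$. Let the reward $R=\pm1$ have an unknown mean $\mu(S_n)\in[-1,1]$. An estimator $\hat{\mathcal A}_t(a)$ may be any function of the whole episode. We call it \emph{unbiased} if, for every $\mu$, its expectation given $\tau_{0:t}$ is $\mathcal A_\pi(a,S_t)$ plus a term that does not depend on $a$. Full-length MC and $\delta$HCA are unbiased with any fixed $\hat V$ \citep[Theorem 1]{young}. This protection against a wrong critic is the reason for taking $N$ large.

We measure variance at $\mu=0$, where $\hat V=0$ is exact. Let $w_t=\sum_a\hat{\mathcal A}_t(a)\,\partial_{\theta_t}\pi(a|S_t)$, and define the average per-step variance and the worst episode variance by
\begin{equation*}
\rho=\frac1n\sum_{t<n}\Var(w_t),\qquad\Lambda=\max_{|\varphi|=1}\Var\Big(\sum_{t<n}\varphi_tw_t\Big).
\end{equation*}
MC has $w_t=RX_t$, whose covariance matrix is the identity. Both $\rho$ and $\Lambda$ are therefore ratios to MC.

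Write $\int$ for the average over $\omega\in[-\pi,\pi]$. The Poisson kernel $P(\omega)=(1-q^2)/|e^{i\omega}-q|^2$ has $\int P=1$ and ranges from $b_-=\frac{1-q}{1+q}$ to $b_+=\frac{1+q}{1-q}$. For $b\in[b_-,b_+]$ put
\begin{equation*}
\Lambda_b=\exp\int P\log\max(1,b/P),\qquad h_b=\Lambda_b\min(1,P/b),\qquad\rho_b=\int h_b.
\end{equation*}
These definitions make $\int P\log h_b=0$. The curve $(\rho_b,\Lambda_b)$ is continuous, starts at the MC point $(1,1)$, and has $\Lambda_b>1$ for $b>b_-$. Since $\int P\log P=-\log(1-q^2)$, it ends at $(1-q^2,(1+q)^2)$.

\begin{theorem}\label{tradeoff}
Let $b_-<b<b_+$. For every $n$, every unbiased advantage estimator has $\rho\ge1-q^2$, and
\begin{equation*}
\rho\le\rho_b\quad\Longrightarrow\quad\Lambda\ge\Lambda_b.
\end{equation*}
Conversely, for every $\epsilon>0$ and all large $n$, some unbiased advantage estimator has $\rho\le\rho_b+\epsilon$ and $\Lambda\le\Lambda_b+\epsilon$.
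\end{theorem}

We first reduce the problem to one about matrices. Write $c=(c_0,\dots,c_{n-1})^\top$, and let $\|W\|$ and $\|W\|_F$ denote the operator and Frobenius norms.

\begin{lemma}\label{matrix}
For every unbiased estimator there is a real upper triangular matrix $W$ with
\begin{equation*}
Wc=c,\qquad\|W\|_F^2\le n\rho,\qquad\|W\|^2\le\Lambda.
\end{equation*}
Conversely, for every real upper triangular $W$ with $Wc=c$, some unbiased estimator attains equality in both bounds.
\end{lemma}
\begin{proof}
Let $\E$ refer to $\mu=0$. Given $\tau_{0:t}$, the law of the episode under $\mu$ has density $1+R\mu(S_n)$. Unbiasedness therefore implies
\begin{equation*}
\E[w_t|\tau_{0:t}]+\E[w_tR\mu(S_n)|\tau_{0:t}]=\E[X_t\mu(S_n)|\tau_{0:t}].
\end{equation*}
Taking $\mu=0$ shows that the first term vanishes. By scaling, the identity then holds for every real function $\mu$. Define $W_{ts}=\E[w_tRX_s]$. Taking $\mu=1$ gives $\E[w_tR|\tau_{0:t}]=0$, so $W_{ts}=0$ for $s<t$. Taking $\mu(x)=x$ gives $\sum_sW_{ts}c_s=c_t$. The variables $RX_s$ are orthonormal, so Bessel's inequality gives $\Var(\sum_t\varphi_tw_t)\ge|W^\top\varphi|^2$ for every $\varphi$. Both bounds follow.

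For the converse, let $L_t=\sum_sW_{ts}X_s$. Equation~\ref{exchange} and $Wc=c$ give $\E[L_t|\tau_{0:t},S_n]=U_t$. Hence
\begin{equation*}
\hat{\mathcal A}_t(a)=R\left(\frac{p_{n-t}(a|S_t,S_n)}{\pi(a|S_t)}+\frac a{c_t}(L_t-U_t)\right)
\end{equation*}
has conditional mean $Q_\pi(a,S_t)$ under every $\mu$, by Bayes' rule for the first term. Its update is $w_t=RL_t$, with covariance matrix $WW^\top$ at $\mu=0$.
\end{proof}

The matrix is triangular because an advantage estimate must be correct whatever happened before it. This constraint is the source of the trade-off.

\begin{proof}[\textbf{Proof} (Theorem~\ref{tradeoff})]
Take $W$ from Lemma~\ref{matrix} and define the polynomial $F(z)=\frac1n\sum_{t\le s}W_{ts}z^{s-t}$. Since $Wc=c$, we have $F(q)=1$. With $v_s=e^{i\omega s}$ we have $F(e^{i\omega})=v^*Wv/n$, so $|F|^2\le\Lambda$ on the unit circle. Parseval's identity and Cauchy--Schwarz give
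\begin{equation*}
\int|F|^2=\sum_j\Big(\frac1n\sum_tW_{t,t+j}\Big)^2\le\frac1n\|W\|_F^2\le\rho.
\end{equation*}
For every $b\in[b_-,b_+]$ it follows that
\begin{align*}
0\stackrel{(a)}{\le}\int P\log\frac{|F|^2}{h_b}
&\stackrel{(b)}{\le}\int\frac P{h_b}\left(|F|^2-h_b\right)
=\frac b{\Lambda_b}\int\big(1+(P/b-1)_+\big)\left(|F|^2-h_b\right)\\
&\stackrel{(c)}{\le}\frac b{\Lambda_b}\left(\rho-\rho_b+(\Lambda-\Lambda_b)\int(P/b-1)_+\right).
\end{align*}
Here (a) combines $\int P\log h_b=0$ with the Poisson--Jensen inequality $\log|F(q)|\le\int P\log|F|$. Step (b) is $\log x\le x-1$, and (c) uses $h_b=\Lambda_b$ wherever $P>b$. For $b<b_+$ the last integral is positive, which proves the implication. For $b=b_+$ it is zero, which gives $\rho\ge1-q^2$.

For the converse, $h_b$ is positive, continuous and even. The outer function
\begin{equation*}
O(z)=\exp\Big(\frac12\int\frac{e^{i\omega}+z}{e^{i\omega}-z}\log h_b(\omega)\Big)
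\end{equation*}
is therefore bounded and analytic in the unit disc, has real Taylor coefficients, and satisfies $|O|^2=h_b$ almost everywhere on the circle \citep[Chapter 2]{duren}. Also $O(q)=1$. Its Fej\'er means are polynomials that converge to it at $q$ and have no larger supremum or $L^2$ norm. Rescaling one of them gives a real polynomial $F(z)=\sum_{j=0}^df_jz^j$ with
\begin{equation*}
F(q)=1,\qquad\int|F|^2\le\rho_b+\epsilon/2,\qquad 1\le\|F\|_\infty^2\le\Lambda_b+\epsilon/2.
\end{equation*}
Let $B$ be the $n\times n$ upper triangular Toeplitz matrix with $B_{t,t+j}=f_j$. Then $\|B\|\le\|F\|_\infty$, and $(Bc)_t=c_t$ for $t<n-d$. To correct the last rows, we blend slowly into the identity. Let $J$ be diagonal with entries $\min(1,(n-d-t)_+/\sqrt n)$, and put
\begin{equation*}
W=I+J^2(B-I)=\left[(I-J^2)+JBJ\right]+J(JB-BJ).
\end{equation*}
This matrix is upper triangular and satisfies $Wc=c$. The bracket equals $K^\top\operatorname{diag}(I,B)K$ for the isometry $Kx=((I-J^2)^{1/2}x,Jx)$, so its norm is at most $\|F\|_\infty$. The last term has norm at most $n^{-1/2}\sum_jj|f_j|$. All but $O(\sqrt n)$ rows of $W$ have squared norm $\int|F|^2$, and the others are bounded, so $\|W\|_F^2/n\to\int|F|^2$. Lemma~\ref{matrix} completes the proof.
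\end{proof}

Since $\rho_b\to1$ as $b\to b_-$, we obtain the following.

\begin{corollary}
Fix $q$. For every $\epsilon>0$ there is an $\epsilon'>0$ such that, for every $n$, each unbiased advantage estimator with $\rho\le1-\epsilon$ has $\Lambda\ge1+\epsilon'$.
\end{corollary}

As $n\to\infty$, $\delta$HCA approaches the far end of the optimal curve. Indeed $U_t=\beta_t\sum_{s\ge t}q^{s-t}X_s$ with $\beta_t=(1-q^2)/(1-q^{2(n-t)})$, so $\rho=\frac1n\sum_t\beta_t\to1-q^2$. A unit direction has $D=\sum_t\varphi_t^2(1-\beta_t)\le q^2$, so $\Lambda\le(1+q)^2$ by Theorem~\ref{triangle}(ii). Constant $\varphi$ attains this in the limit, because the coefficient of $X_s$ in $\sum_tU_t$ is at least $(1+q)(1-q^{s+1})$. With $q$ near $1$ and a single shared parameter, $\delta$HCA thus removes almost all of the per-step variance and nearly quadruples the episode variance.

The curve has a simple form in this regime. Put $b=b_+\sin^2\alpha$, substitute $\omega=(1-q)x$, and let $q\to1$. Then $P/b_+\to1/(1+x^2)$, and dominated convergence gives
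\begin{equation*}
\Lambda_b\to\Lambda(\alpha)=\exp\Big(\frac4\pi\int_0^\alpha y\cot y\,dy\Big),\qquad
\frac{\rho_b}{1-q^2}\to\frac{\Lambda(\alpha)}{2\pi}\Big(\cot\alpha+\frac{\alpha}{\sin^2\alpha}\Big).
\end{equation*}
At $\alpha=0.6$ these limits are about $2.08$ and $1.107$. So for $q$ near $1$ and $n$ large, every unbiased estimator whose per-step variance is within $10\%$ of that of $\delta$HCA has more than twice the episode variance of MC in some direction.

\section{Conclusion}
The guarantee of \citet{young} extends to per-step updates with any number of actions, but it extends to episode updates only for $N\le2$. For larger $N$ the saving can turn into an equal loss, and under pure reward noise the worst-case ratio is exactly $C_{N-1}$. On the chains of Section~\ref{sec:all}, every unbiased advantage estimator that saves per-step variance incurs such a loss.

Our results concern the variance in a given direction. When each time step has its own parameters, $\delta$HCA never increases the trace of the gradient covariance, and with shared parameters it may still help on many problems. Theorem~\ref{tradeoff} also leaves room for gradient estimators that are not built from unbiased advantages. For example, $R\,\E[\sum_t\xi_t|S_n]$ is never worse than $R\sum_t\xi_t$, by Jensen's inequality. It requires the gradient of the log state distribution, a quantity used by \citet{morimura} and \citet{kallus}. It would be useful to know when that quantity can be learned as cheaply as the hindsight probabilities.

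\end{document}
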